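\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\title{Primitive Conditions for Interrupted Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An adviser can escape an informative test by withholding one project, so that the next worker never learns the procedure that would test her. \citet{LL2026} construct one equilibrium with this behavior, using quadratic career returns and a condition on continuation values that they verify at a numerical example. We keep their restrictions on implementation and learning costs and allow any strictly concave career return. In place of the verification condition, we assume that outside assessments are rare and that the reputational cost of a test rises with reputation over the range where tests occur. Below an explicit bound on the career weight, Markov equilibrium play is then unique up to ties. At each reputation in an explicit nonempty range, the weights at which loss of knowledge causes an interruption form a nonempty interval. A comparison of two cost-to-surplus ratios is necessary and sufficient for an equilibrium of this form to be possible at every discount factor. Under further inequalities, which hold in the original example, uniqueness extends to all sequential equilibria.
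\end{abstract}
\medskip
\noindent\textit{Keywords:} reputation; career concerns; knowledge transmission; equilibrium uniqueness; optimal stopping.

\section{Introduction}\label{sec:intro}

Consider a senior specialist who hands projects to a succession of junior colleagues, each time with a warning that the usual method may not be enough. A colleague who has practiced the usual method may try it anyway, and the result shows whether the specialist was right. A colleague without that practice is more inclined to buy the safe and expensive alternative, which shows almost nothing. Practice is acquired by watching a predecessor. The specialist can therefore protect her reputation by leaving one colleague without a project, so that the next has nobody to watch.

\citet{LL2026} model this situation and show that such an interruption can occur in equilibrium. Their theorem assumes bounds on the adviser's infinite-horizon continuation values. They construct these bounds for one parameter vector and show that the resulting path survives nearby. They leave open whether the interruption follows from restrictions on primitives alone, and whether other equilibria avoid it.

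Both questions have economic content. A career concern strong enough to make the adviser interrupt may also silence her permanently at a lower reputation, in which case the interruption may never be reached. And workers learn only if they expect to receive projects, while the adviser's willingness to supply projects depends on whether they learn. Expectations of this kind could be self-fulfilling.

We address both difficulties with one object: a run of tests that continues until the adviser's reputation first exceeds its starting level. An adviser who could obtain protection by interrupting accepts another test only if this run is profitable by a definite margin. If tests are less costly at lower reputations, runs that start there are more profitable still. We use this comparison to identify when interruption comes before silence as career concerns grow. Moreover, a run contains no test above its starting reputation. Its value thus depends only on learning at that reputation and below, which allows us to determine behavior from the bottom of the belief interval upward.

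Our results maintain the two conditions of Lashkery and Lukyanov on implementation and learning costs. They allow any continuous, increasing, strictly concave career return. The first three also assume that the reputational cost of a test is nondecreasing over the range of beliefs where tests occur.

First, suppose that outside assessments are rare, in the sense of two explicit inequalities that can be met at every discount factor. For all career weights below an explicit bound, a Markov equilibrium exists and play is unique up to ties. At each reputation in an explicit nonempty range, the adviser interrupts above a threshold weight and releases the project below it. The interruption is caused by the loss of knowledge exactly when the weight lies between that threshold and a second, strictly larger one (Theorem~\ref{thm:main}).

Second, an equilibrium of this form with an interruption at a given reputation is possible at every discount factor if and only if one scalar inequality holds. The reputational cost per unit of project surplus must be at least as high there as at the belief where an inexperienced worker is indifferent between the two methods (Theorem~\ref{thm:iff}).

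Third, three more inequalities extend the uniqueness in the first result to all sequential equilibria, with arbitrary dependence on history (Theorem~\ref{thm:all}). They hold in the example of Lashkery and Lukyanov, whose equilibrium outcome is therefore the only one.

Fourth, if the safe method yields enough surplus and assessments are rare, a sufficiently patient adviser interrupts on an interval of career weights without either the monotonicity assumption or the ratio inequality (Theorem~\ref{thm:patient}).

These results have limits. The admissible frequency of assessments depends on the discount factor. We do not describe play above the bound on the career weight, where permanent silence may occur. The two thresholds are roots of monotone functions, truncated at that bound, rather than closed-form expressions.

\subsection{Related literature}

The model and the mechanism belong to \citet{LL2026}. We take from them the implementation thresholds, the argument that a possible disconfirmation pays for learning, the comparison between withholding and postponing, and the treatment of off-path learning. Our main theorem does not use their Conditions C3--C5. Its own hypotheses are different, so it need not apply at every parameter vector allowed by their theorem. Proposition~\ref{prop:nest} does apply at all of those vectors, and it adds uniqueness among Markov equilibria to their conclusion.

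Aversion to evaluation through career risk goes back to \citet{HR1986}. \citet{HK2020} study dynamic experimentation under career concerns. The closest dynamic problem is that of \citet{LV2026}, who measure the cost of evaluation by a Jensen loss for general concave returns, show that stronger career concerns shrink the set of beliefs at which advice is given, and obtain cutoffs under shape restrictions. In their baseline model, silence leaves the state unchanged. Here it changes the next worker's behavior, so the value of silence itself depends on the career weight and on equilibrium learning.

Our methods also have precedents. The bound on the career weight is a ratio of discounted sums in the manner of \citet{Gittins1979}, and Lemma~\ref{lem:run} adapts the familiar monotonicity argument for one-armed bandits; see \citet{BF1985}. The threshold property resembles indexability in \citet{Whittle1988}. Spreading a dominant action from extreme states is the idea behind \citet{CvD1993} and \citet{FP2000}. Comparing the best and worst equilibrium values follows \citet{SS1984}.

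Section~\ref{sec:model} presents the model, and Section~\ref{sec:implementation} the workers' decisions and the cost of a test. Section~\ref{sec:equilibrium} states the equilibrium results. Section~\ref{sec:loss} examines what the loss of knowledge contributes, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

The game is that of \citet{LL2026}, with a general career return and a general distribution of learning costs.

\subsection{The adviser and the workers}

At each date $t=0,1,\ldots$, a long-lived adviser faces a new worker. Her ability $\theta\in\{B,G\}$ is fixed and unknown to everyone, including herself. Her \emph{reputation} $p\in(0,1)$ is the public probability of $G$. She either releases a project together with a warning, or withholds it. A withheld project yields no surplus and no information. The warning is correct with probability $q_\theta$, where $0<q_B<q_G<1$. Write $d=q_G-q_B$ and $q(p)=q_B+dp$.

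A worker who receives a project publicly chooses standard implementation, $\M$, or intensive implementation, $\Hact$. The first fails exactly when the warning is correct. The second always succeeds. The worker privately knows whether she is experienced, $K=1$, or not, $K=0$. Her expected surpluses when $K=k$ are
\[
U_M(p,k)=1-q(p)-c_M-(1-k)b,\qquad U_H=1-c_H,
\]
where $b>0$ is the cost of reconstructing the standard procedure. She maximizes surplus and breaks ties in favor of $\Hact$. We abbreviate $U_1(p)=U_M(p,1)$.

\subsection{Evidence and the transfer of knowledge}

The outcome of $\M$ is public, and we call it a \emph{test}. It moves reputation to
\[
p^+(p)=\frac{pq_G}{q(p)}\quad\text{or}\quad p^-(p)=\frac{p(1-q_G)}{1-q(p)},
\]
with probabilities $q(p)$ and $1-q(p)$. After $\Hact$, an outside assessment arrives with probability $\varepsilon\in(0,1)$. It is favorable with probability $a_\theta$, where $0<a_B<a_G<1$. All draws are independent conditional on $\theta$. Let $\cP_Mf(p)$ and $\cP_Af(p)$ be the expectations of $f$ at the posterior after a test and after an assessment, and put $\cP_Hf=(1-\varepsilon)f+\varepsilon\cP_Af$.

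When $\M$ is chosen, and before its outcome is known, the incoming worker can privately become experienced by paying a cost $\kappa$. Costs are private, independent of everything else, and have a continuous distribution function $F$ with $F(0)=0$ and $F(\bar\kappa)=1$. She compares $\kappa$ with the expected gain on her own project. After $\Hact$ or a withheld project, the incoming worker is inexperienced. We write $x$ for the public probability that the current worker is experienced.

\subsection{Preferences and equilibrium}

The adviser maximizes
\[
\E\sum_{t\ge0}\delta^t\,[u_t+\beta r(p_{t+1})],\qquad 0<\delta<1,\quad\beta>0,
\]
where $u_t$ is project surplus. The career return $r:[0,1]\to\mathbb R$ is continuous, increasing, and strictly concave. We call $\beta$ the \emph{career weight}. Lashkery and Lukyanov take $r(p)=2p-p^2$ and a uniform $F$.

An equilibrium is a sequential equilibrium, specified for every initial state $(p,x)$ with $\theta$ and $K$ initially independent. Nobody has private information about $\theta$, and learning precedes the outcome. Consistent beliefs therefore keep $\theta$ and $K$ independent \citep[Lemma~2.1]{LL2026}. Reputation moves only with public evidence. The next value of $x$ is the equilibrium probability of learning after $\M$, and is zero otherwise.

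An equilibrium is \emph{Markov} if each decision depends only on the variables that are payoff-relevant when it is taken, as in \citet{MT2001}. These are $(p,x)$ for the adviser, $(p,K)$ for the active worker, and $(p,\kappa)$ for the incoming worker. This class is slightly narrower than that of Lashkery and Lukyanov, which also lets the incoming worker condition on the belief $x$ about her predecessor. It contains the equilibrium they construct. Theorem~\ref{thm:all} imposes no Markov restriction.

\section{Implementation and learning}\label{sec:implementation}

\subsection{Where does experience matter?}

Let $D=c_H-c_M$.

\begin{condition}[Interior thresholds]\label{A1}
$U_H>0$ and $q_B+b<D<q_G$.
\end{condition}

Define $p_R=(D-b-q_B)/d$ and $p_T=(D-q_B)/d$. Then
\[
U_M(p,0)=U_H+d(p_R-p),\qquad U_1(p)=U_H+d(p_T-p).
\]
An inexperienced worker thus chooses $\M$ exactly when $p<p_R$, and an experienced worker exactly when $p<p_T$. Their choices differ on $I=[p_R,p_T)$. Reputations below $p_R$ are called \emph{low}. No project has expected surplus above $\ol U=U_1(0)$, and we put $\ol W=\ol U/(1-\delta)$.

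\subsection{Why workers learn}

\begin{condition}[Learning costs]\label{A2}
$(D-q_B)(q_G-D)>b(1-D)$ and $\bar\kappa<b(1-D)$.
\end{condition}

This condition and the next lemma are due to \citet{LL2026}.

\begin{lemma}\label{lem:learn}
Assume \ref{A1}--\ref{A2}, and suppose that $\M$ is chosen at $p<p_T$. Then $p^-(p)$ is low. If the adviser is certain to release the next project after a disconfirmation, the incoming worker learns whatever her cost.
\end{lemma}
\begin{proof}
We have $p_T-p^-(p_T)=dp_T(1-p_T)/(1-D)>b/d=p_T-p_R$, and $p^-$ is increasing. A disconfirmation has probability $1-q(p)>1-D$, and experience then saves $b$. Experience never lowers the worker's surplus, and her choice is unobserved. Her expected gain therefore exceeds $b(1-D)>\bar\kappa$.
\end{proof}

\subsection{What a test costs the adviser}

Define the Jensen losses
\[
J_M=r-\cP_Mr,\qquad J_H=r-\cP_Ar,\qquad \ol J=\max_{p\in[0,1]}\max\{J_M(p),J_H(p)\}.
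\]
Both are continuous, positive on $(0,1)$, and zero at the endpoints. Let
\[
\gamma=\frac{\beta}{1-\delta},\qquad m_k(p)=U_M(p,k)-\gamma J_M(p),\qquad h(p)=U_H-\gamma\varepsilon J_H(p).
\]
A Jensen loss lowers the expected career return at its own date and at every later date. The adviser's payoff is therefore $\gamma r(p)$ plus the expected discounted sum of a flow that equals $m_k$ under $\M$, $h$ under $\Hact$, and zero under withholding. All values below are net of $\gamma r(p)$. Since she can withhold forever, equilibrium values lie in $[0,\ol W]$.

\begin{condition}[Rising cost of a test]\label{A3}
$J_M$ is nondecreasing on $(0,p_T]$.
\end{condition}

For the quadratic return, $J_M(p)=d^2p^2(1-p)^2/\{q(p)[1-q(p)]\}$. This function is log-concave, because $q(p)>dp$ and $1-q(p)>d(1-p)$. Condition~\ref{A3} then reduces to $J_M'(p_T)\ge0$, that is,
\begin{equation}\label{eq:quad}
\frac{2(1-2p_T)}{p_T(1-p_T)}+\frac{d(2D-1)}{D(1-D)}\ge0.
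\end{equation}

\section{Career concerns and interruptions of advice}\label{sec:equilibrium}

\subsection{The adviser's problem when workers learn}

Suppose that the incoming worker learns after every test. The adviser then faces a decision problem, which we call the \emph{renewal problem}. Its values $W_0,W_1$ are the unique bounded solution of
\[
W_k=\max\{\delta W_0,Q_k\},\qquad
Q_k(p)=\begin{cases}
m_k(p)+\delta\cP_MW_1(p)&\text{if type $k$ chooses $\M$ at $p$},\\
h(p)+\delta\cP_HW_0(p)&\text{otherwise}.
\end{cases}
\]
For $p\in I$, let
\[
A_D(p)=Q_1(p)-\delta W_0(p),\qquad A_K(p)=Q_1(p)-\delta W_1(p).
\]
The first margin compares release to an experienced worker with withholding. The second compares it with a hypothetical one-period postponement that leaves the next worker experienced. There is a \emph{decisive interruption} at $p$ if $A_D(p)<0<A_K(p)$, or equivalently
\begin{equation}\label{eq:decisive}
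\delta^2W_0(p)<Q_1(p)<\delta W_0(p).
\end{equation}
This is the preference reversal in the theorem of \citet{LL2026}: the adviser withholds, and would not do so if knowledge survived.

Call an equilibrium \emph{regular} if $W_0>0$ everywhere, every incoming worker learns after $\M$ at $p<p_T$, and the adviser releases with probability one whenever $x=0$ or $p\notin I$. In a regular equilibrium her values at $x=0,1$ are $W_0,W_1$, and her gain from release at $(p,x)$ with $p\in I$ is
\begin{equation}\label{eq:margin}
(1-x)(1-\delta)W_0(p)+xA_D(p).
\end{equation}
If $A_D(p)<0$, this gain has a unique zero $\widehat x(p)\in(0,1)$. She releases below that cutoff and withholds above it.

Two regular equilibria can differ only where \eqref{eq:margin} vanishes, and in learning after an off-path choice of $\M$ at $p\ge p_T$. Showing that all equilibria in a class are regular therefore shows that play is unique up to ties.

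\begin{proposition}\label{prop:nest}
Assume \ref{A1}--\ref{A2}, $m_0>0$ on $(0,p_R)$, and $h>0$ on $[p_R,1)$. Then a Markov equilibrium exists, and every Markov equilibrium is regular.
\end{proposition}

These hypotheses follow from Conditions C1, C2, and C4 of Lashkery and Lukyanov. The proposition does not say whether an interruption occurs. That requires a comparison of the adviser's incentives at different reputations.

\subsection{A run of tests and the value of protection}

Let $(\pi_t)$ be the reputation process when a test is held at every date, starting from $\pi_0=p$. Let $\tau_p\le\infty$ be the first date with $\pi_t>p$. For a bounded function $f$, define
\[
\Lambda f(p)=\E_p\sum_{t<\tau_p}\delta^tf(\pi_t).
\]
This is a geometrically convergent sum over strings of test outcomes, and it involves no optimization. In particular, $\Lambda m_1=\Lambda U_1-\gamma\Lambda J_M$ is the value of a run of tests by experienced workers that ends at the first net improvement in reputation.

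The alternative to a run is intensive implementation. Over the relevant career weights its value will lie between the constants
\begin{equation}\label{eq:L}
\ul L=\frac{U_H-\widehat\gamma\varepsilon\ol J}{1-\delta+\delta\varepsilon},\qquad
\ol L=\frac{U_H+\delta\varepsilon\ol W}{1-\delta+\delta\varepsilon},\qquad
\text{where }\ \widehat\gamma=\frac{U_H+\delta[1-q(p_R)]\ol W}{J_M(p_R)}.
\end{equation}
Set
\[
e=\delta D+\delta^2(1-D),\qquad \sigma=\delta\ul L-e\ol L,\qquad
\Gamma(p)=U_1(p)-U_H\frac{J_M(p)}{J_M(p_R)}.
\]
We will see that a run must be worth at least $\sigma$ for the adviser to forgo protection. The number $\Gamma(p)$ is the flow $m_1(p)$ at the career weight for which $m_0(p_R)=0$. None of these constants depends on $\beta$.

\begin{condition}[Rare assessments]\label{A4}
$\sigma>0$ and $\delta\varepsilon\ol J\le(1-\delta)^2J_M(p_R)$.
\end{condition}

As $\varepsilon\to0$, $\sigma$ tends to $\delta(1-D)U_H>0$. Hence \ref{A4} holds for all small $\varepsilon$, whatever the discount factor.

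To illustrate, take the example of Lashkery and Lukyanov with the career weight left free:
\begin{equation}
\begin{gathered}
r(p)=2p-p^2,\quad q_B=\tfrac35,\quad q_G=\tfrac34,\quad c_M=\tfrac1{10},\quad c_H=\tfrac{19}{25},\quad b=\tfrac1{100},\\
\delta=\tfrac7{10},\quad\varepsilon=\tfrac1{100},\quad a_B=\tfrac25,\quad a_G=\tfrac35,\quad\bar\kappa=\tfrac1{400}.
\end{gathered}\tag{W}\label{eq:W}
\end{equation}
Here $p_R=1/3$, $p_T=2/5$, and $D=0.66$. Conditions \ref{A1}--\ref{A2} hold, and both terms of \eqref{eq:quad} are positive. Also $\ol W=1$, $\ol J=1/100$, and $J_M(p_R)=4/819$, so
\[
\widehat\gamma<100,\qquad \ul L>0.749,\qquad \ol L<0.805,\qquad e=0.6286,\qquad \sigma>0.018>b.
\]
Finally, $\delta\varepsilon\ol J=0.00007<0.0004<(1-\delta)^2J_M(p_R)$. All four conditions are satisfied.

\subsection{Existence, uniqueness, and the range of interruption}

\begin{theorem}\label{thm:main}
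Assume \ref{A1}--\ref{A4}, and define
\[
\bar\beta=(1-\delta)\frac{\Lambda U_1(p_R)-b}{\Lambda J_M(p_R)}.
\]
Then $\bar\beta\ge(1-\delta)U_H/J_M(p_R)$, and the following hold as $\beta$ ranges over $(0,\bar\beta)$.
\begin{enumerate}[label=(\roman*)]
\item A Markov equilibrium exists, and every Markov equilibrium is regular.
\item The set $I^*=\{p\in I:\Gamma(p)<\sigma\}$ is a nonempty interval with upper endpoint $p_T$. For each $p\in I^*$ there are thresholds $0<\beta_1(p)<\beta_2(p)\le\bar\beta$ with these properties. In every Markov equilibrium the adviser releases at $(p,1)$ if $\beta<\beta_1(p)$ and withholds if $\beta>\beta_1(p)$. There is a decisive interruption at $p$ if and only if $\beta_1(p)<\beta<\beta_2(p)$. Moreover,
\begin{equation}\label{eq:beta1}
\beta_1(p)\le(1-\delta)\frac{\Lambda U_1(p)-\sigma}{\Lambda J_M(p)}<\bar\beta.
\end{equation}
\item If $b<\sigma$, then $I^*=I$. In that case she withholds at $(p,1)$ for all $p\in I$ whenever
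\[
\bar\beta-\frac{(1-\delta)(\sigma-b)}{\Lambda J_M(p_R)}<\beta<\bar\beta.
\]
\end{enumerate}
\end{theorem}

Part (iii) gives the whole recommendation policy of Lashkery and Lukyanov. Part (ii) gives their path. Suppose that $p_0$ is low, $p_1=p^+(p_0)\in I^*$, and $\beta_1(p_1)<\beta<\bar\beta$. In every Markov equilibrium the adviser accepts a test at $p_0$, and the successor learns. After a confirmation she withholds one project. She then resumes with a worker who implements intensively. More generally, every $p\in I^*$ is reached from some low reputation by consecutive confirmations, along which an adviser with $\beta_1(p)<\beta<\bar\beta$ interrupts at $p$ or earlier.

The proof is in Appendices~\ref{app:markov} and~\ref{app:main} and has three steps. For $\beta\le\bar\beta$, a run from any low reputation is worth more than the reconstruction cost, and this determines play at low reputations. Next, the adviser withholds at $p\in I$ whenever the run from $p$ is worth less than $\sigma$, which is the case at $\bar\beta$ if $\Gamma(p)<\sigma$. Finally, both comparisons in \eqref{eq:decisive} are strictly monotone in $\beta$.

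The inequality $\Gamma(p)<\sigma$ is sharp in the following sense.

\begin{theorem}\label{thm:iff}
Fix all primitives other than $(\delta,\varepsilon,\beta)$, assume \ref{A1}--\ref{A3}, and let $p\in I$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\frac{J_M(p)}{U_M(p,1)}\ge\frac{J_M(p_R)}{U_H}$.
\item For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon$, there is a nonempty open interval of career weights on which Markov equilibria exist, are all regular, and have a decisive interruption at $p$.
\item For every $\delta\in(0,1)$, some $(\varepsilon,\beta)$ admits a regular equilibrium in which the adviser withholds at $(p,1)$ with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (a) says that $\Gamma(p)\le0$. Since \ref{A4} holds for small $\varepsilon$, Theorem~\ref{thm:main} gives (b), which implies (c). Assume (c). At every low $s$ we have $0<Q_0(s)\le m_0(s)+\delta\ol W$. Letting $s\uparrow p_R$ gives $\gamma J_M(p_R)\le U_H+\delta\ol W$. Withholding at $(p,1)$ requires $m_1(p)\le Q_1(p)\le\delta\ol W$. Therefore
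\[
\frac{U_1(p)-\delta\ol W}{J_M(p)}\le\gamma\le\frac{U_H+\delta\ol W}{J_M(p_R)}.
\]
Letting $\delta\to0$ gives (a).
\end{proof}

At the belief $25/69$ studied by Lashkery and Lukyanov, the two ratios in (a) are approximately $0.0216$ and $0.0204$. With suitable $\varepsilon$ and $\beta$, their path therefore arises at every discount factor.

The obstacle identified by Theorem~\ref{thm:iff} is impatience. For a patient adviser, both (a) and \ref{A3} can be replaced by an inequality that does not involve the career return. The proof is in Appendix~\ref{app:patient}.

\begin{theorem}\label{thm:patient}
Fix all primitives other than $(\delta,\varepsilon,\beta)$, assume \ref{A1}--\ref{A2}, and let $p\in I$ satisfy $q(p)U_H>D-q_B$. There is $\delta_0<1$ such that, for every $\delta\in(\delta_0,1)$ and all sufficiently small $\varepsilon$, there is a nonempty open interval of career weights on which Markov equilibria exist, are all regular, and have a decisive interruption at $p$.
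\end{theorem}

\subsection{Can history dependence change the prediction?}

Without the Markov restriction, the adviser might wait at a low reputation because workers are expected to behave more favorably after a pause. The next result excludes this. Let
\[
n(p)=(1-\delta)m_0(p)-\delta^2b.
\]
The first term is the cost of delaying a flow by one date. The second reflects the reconstruction cost that more favorable learning could save.

\begin{theorem}\label{thm:all}
Assume \ref{A1}--\ref{A4}, $\beta<\bar\beta$, and
\begin{equation}\label{eq:U}
\delta\ol W\le\ul L,\qquad \delta\varepsilon\ol U\le(1-\delta+\delta\varepsilon)b,\qquad \Lambda n(p_R)>0.
\end{equation}
Then every sequential equilibrium is regular. If \ref{A1}--\ref{A4} hold and $b\le(1-\delta)^2\sigma$, then for each $p\in I$ the third inequality in \eqref{eq:U} holds for all $\beta$ up to a bound strictly above $\beta_1(p)$.
\end{theorem}

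The proof is in Appendix~\ref{app:all}. Only the third inequality involves $\beta$, and it is linear in $\beta$. The theorem thus gives restrictions on primitives under which a decisive interruption occurs in all sequential equilibria, on an interval of career weights.

\begin{corollary}\label{cor:W}
At \eqref{eq:W} with $0<\beta\le14$, every sequential equilibrium is regular.
\end{corollary}
\begin{proof}
We have $\bar\beta\ge(1-\delta)U_H/J_M(p_R)=14.742$. The first two inequalities in \eqref{eq:U} follow from $0.7<0.749$ and $0.0021<0.00307$. At $\beta=14$, $n(1/3)>-0.0013$, while $p^-(1/3)=5/21$ and $n(5/21)>0.026$. Hence
\[
n(p_R)+\delta[1-q(p_R)]\,n(p^-(p_R))>-0.0013+0.245\times0.026>0.
\]
Lemma~\ref{lem:run}(a) with $\tau=\min\{2,\tau_{p_R}\}$ gives $\Lambda n(p_R)>0$. Lowering $\beta$ raises $n$.
\end{proof}

At $\beta=14$, Theorem~4.1 of \citet{LL2026} supplies a regular equilibrium in which the adviser's choices at $x=0,1$ are strict. From any such initial state, its outcome is therefore the unique sequential equilibrium outcome.

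\section{What the loss of knowledge contributes}\label{sec:loss}

\subsection{Is the withheld project worthwhile?}

Lashkery and Lukyanov assume that the withheld project would benefit an adviser who cared only about the current date. Here this follows from an inequality that does not involve $\beta$, and that holds throughout $I$ at \eqref{eq:W}.

\begin{proposition}
Assume \ref{A1}--\ref{A4} and $\beta<\bar\beta$. If there is a decisive interruption at $p$ and $dp\le\delta(1-\delta)\ul L$, then $U_1(p)>\beta J_M(p)$.
\end{proposition}
\begin{proof}
By \eqref{eq:decisive} and Lemma~\ref{lem:range}, $\gamma J_M(p)<U_1(p)+\delta\ol W-\delta^2\ul L$. Multiplying by $1-\delta$ and using $\ol U=U_1(p)+dp$ gives $\beta J_M(p)<U_1(p)+\delta[dp-\delta(1-\delta)\ul L]$.
\end{proof}

\subsection{Preserving knowledge when learning is voluntary}

Consider the \emph{preserving game}, in which $K$ passes unchanged to the next worker after a withheld project. Lashkery and Lukyanov study this change at their example, with learning after $\M$ imposed. We leave that learning a costly private choice.

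\begin{proposition}\label{prop:preserve}
Assume \ref{A1}--\ref{A4} and $\beta<\bar\beta$. The preserving game has a Markov equilibrium. In every such equilibrium all incoming workers learn after $\M$ below $p_T$, and the adviser releases at $(p,1)$, $p\in I$, whenever
\[
\beta<\beta_3(p)=(1-\delta)\Lambda U_1(p)/\Lambda J_M(p).
\]
\end{proposition}

The proof is at the end of Appendix~\ref{app:main}. By \eqref{eq:beta1}, $\beta_3(p)>\beta_1(p)$ on $I^*$. For weights between $\beta_1(p)$ and $\min\{\beta_2(p),\beta_3(p)\}$, the adviser therefore withholds at $(p,1)$ in every Markov equilibrium of the original game and in no Markov equilibrium of the preserving game.

\subsection{How long does protection last?}

The random-walk argument of Lashkery and Lukyanov applies to any regular equilibrium. Let $\ell\ge0$ be the difference between the log odds of $p\in I$ and of $p_R$, and put
\[
\zeta=\log\frac{1-a_B}{1-a_G},\qquad \mu=a_B\log\frac{a_B}{a_G}+(1-a_B)\zeta>0.
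\]

\begin{corollary}
In a regular equilibrium and under $\theta=B$, the phase of intensive implementation that follows an interruption at $p$ ends almost surely. Its expected length lies between $\ell/(\varepsilon\mu)$ and $(\ell+\zeta)/(\varepsilon\mu)$.
\end{corollary}
\begin{proof}
During the phase, log odds follow a random walk with bounded steps and drift $-\varepsilon\mu$. The phase ends when they have fallen by more than $\ell$, which takes finite expected time. The total fall is then at most $\ell+\zeta$. Wald's identity gives the bounds.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

An adviser who dislikes evaluation has two ways of avoiding it in this model. She can stop advising for good, or she can give up a single project and continue with a worker who will not test her. Under Conditions \ref{A1}--\ref{A4}, there is always a range of career weights at which she uses the second and never the first. Markov play is unique up to ties on that range, and one ratio comparison identifies the reputations at which such an interruption is possible at every discount factor.

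Several questions remain. Condition~\ref{A2} ensures that one disconfirmation takes the adviser below $p_R$. Without it, a worker may fear that her project will be withheld after either outcome, and learning may be partial on the equilibrium path. We do not claim that the inequalities in \eqref{eq:U} are necessary for uniqueness. Nor do we compare welfare across organizations, which would require an account of what it costs to preserve knowledge.

\appendix

\section{Markov equilibria}\label{app:markov}

Call a low reputation $p$ \emph{safe} if the adviser has a plan that begins with release at $(p,0)$ and has a strictly positive payoff, provided only that all incoming workers learn after $\M$ at reputations not exceeding $p$.

\begin{lemma}\label{lem:safe}
Assume \ref{A1}--\ref{A2}, $h>0$ on $[p_R,1)$, and that every low reputation is safe. Then $W_0=Q_0>0$ everywhere, and:
\begin{enumerate}[label=(\alph*)]
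\item any equilibrium in which the adviser releases with probability one at all histories with low reputation is regular;
\item every Markov equilibrium is regular;
\item a Markov equilibrium exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Safety gives $Q_0>0$ at low reputations, and $Q_0\ge h>0$ elsewhere. Hence $W_0=Q_0>0$. Outside $I$ we have $Q_1\ge Q_0>\delta W_0$. Thus release is strictly optimal in the renewal problem when $x=0$ or $p\notin I$.

(a) By Lemma~\ref{lem:learn}, all workers learn after $\M$ below $p_T$. No worker chooses $\M$ at higher reputations. The adviser therefore faces the renewal problem after every history, and the preceding paragraph applies.

(b) Fix a Markov equilibrium with value function $W(p,x)$. For low $p$, let $R(p)$ be the value of release at $(p,0)$. Both worker types choose $\M$, and learning does not depend on $x$. Release at $(p,x)$ is thus worth $R(p)+xb$, while withholding is worth $\delta W(p,0)$. If $R(p)>0$, then $W(p,0)=R(p)$ and release is strictly optimal at every $x$.

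Since $J_M(0)=0$, we have $R(p)\ge m_0(p)>0$ near zero. Let $p^*\in(0,p_R]$ be the largest number such that $R>0$ on $(0,p^*)$. Take any low $p$ with $p^-(p)<p^*$. After $\M$ at a reputation not exceeding $p$, a disconfirmation leads below $p^*$, where release is certain. By Lemma~\ref{lem:learn} the incoming worker learns. Safety now gives $R(p)>0$. If $p^*<p_R$, the reputations just considered form an interval that extends strictly beyond $p^*$, a contradiction. Hence $p^*=p_R$, and (a) applies.

(c) Let all workers learn after $\M$ below $p_T$. Let the adviser release exactly when $(1-x)Q_0+xQ_1\ge\delta W_0$, except at the ties specified next. This is optimal for her, and learning is optimal by Lemma~\ref{lem:learn}.

It remains to specify learning after $\M$ at $p\ge p_T$, for which we follow \citet{LL2026}. Experience is useless after a confirmation. Put $s=p^-(p)$ and
\[
v=[1-q(p)]\min\bigl\{b,\ d\max\{p_T-s,0\}\bigr\}.
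\]
If the next project is released with probability $\lambda$ after a disconfirmation, the optimal learning probability is $F(\lambda v)$. If the rule above prescribes release at $(s,F(v))$, take $\lambda=1$. Otherwise $s\in I$, $A_D(s)<0$, and $F(v)>\widehat x(s)$. Take the smallest $\lambda$ with $F(\lambda v)=\widehat x(s)$, and let the adviser release with probability $\lambda$ at $(s,\widehat x(s))$, where she is indifferent. Since $p^-$ is injective, these prescriptions do not conflict.

Finally, mix every decision with a vanishing probability of a uniformly random action. Reputation is unaffected, and the learning probabilities converge to those specified. Beliefs are therefore consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nest}]
Releasing once at a low $p$ and then withholding forever yields $m_0(p)>0$. Every low reputation is safe, and Lemma~\ref{lem:safe} applies.
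\end{proof}

\section{Proof of the main theorem}\label{app:main}

\subsection{Comparing runs of tests}

Stopping times may be infinite, with $\delta^\infty=0$.

\begin{lemma}\label{lem:run}
Let $f$ be bounded and nonincreasing on $(0,p_T)$, and let $p\le p'<p_T$.
\begin{enumerate}[label=(\alph*)]
\item For every stopping time $1\le\tau\le\tau_p$, $\ \E_p\sum_{t<\tau}\delta^tf(\pi_t)\le\max\{0,\Lambda f(p)\}$.
\item If $\Lambda f(p')\ge0$, then $\Lambda f(p)-f(p)\ge\Lambda f(p')-f(p')$. In particular, $\Lambda f(p)\ge\Lambda f(p')$.
\end{enumerate}
\end{lemma}

\begin{proof}
A test raises log odds by $\alpha=\log(q_G/q_B)$ or lowers them by $\alpha'=\log[(1-q_B)/(1-q_G)]$. For $y\le0$, let $\pi=\pi(p,y)$ be the belief whose log odds are those of $p$ plus $y$. Consider the problem of collecting $f$ with the option to stop at any date and the obligation to stop once $y>0$. Its value satisfies $v(p,y)=0$ for $y>0$, and $v=\max\{0,g\}$ for $y\le0$, where
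\[
g(p,y)=f(\pi)+\delta\{q(\pi)v(p,y+\alpha)+[1-q(\pi)]v(p,y-\alpha')\}.
\]
The associated contraction preserves the class of nonnegative functions that are nonincreasing in both $p$ and $y$. Indeed, raising either argument weakly lowers $f(\pi)$ and both continuation values, and it moves probability toward the smaller continuation value. Thus $v$ and $g$ are nonincreasing in both arguments.

The number $\Phi(p)=g(p,0)$ is the supremum of the left side of (a), so $\Phi\ge\Lambda f$. The difference
\[
\Phi(p)-f(p)=\delta[1-q(p)]\,v(p,-\alpha')
\]
is nonincreasing, and hence so is $\Phi$. If $\Phi(p)\ge0$, then $g(p,y)\ge0$ for all $y\le0$. It is then optimal never to stop voluntarily, so $\Phi(p)=\Lambda f(p)$. This proves (a). Under the hypothesis of (b), $\Phi(p)\ge\Phi(p')\ge0$. Hence $\Phi=\Lambda f$ at both points, and (b) follows.
\end{proof}

\subsection{Low reputations and the value of protection}

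For the rest of this appendix, assume \ref{A1}--\ref{A4}. By \ref{A3}, $m_1$ is strictly decreasing on $(0,p_T)$. Put $\bar\gamma=\bar\beta/(1-\delta)$, so that $\Lambda m_1(p_R)\ge b$ if and only if $\gamma\le\bar\gamma$. We allow $\gamma=0$ in the renewal problem. Since $\sigma>0$ and $e>\delta^2$,
\begin{equation}\label{eq:order}
0<\delta\ol L<\ul L\le\frac{U_H}{1-\delta}\le\ol L.
\end{equation}

\begin{lemma}\label{lem:range}
We have $U_H/J_M(p_R)\le\bar\gamma\le\widehat\gamma$. For $\gamma\le\bar\gamma$, the hypotheses of Lemma~\ref{lem:safe} hold, and $\ul L\le W_0\le\ol L$ on $[p_R,1)$.
\end{lemma}

\begin{proof}
At $\gamma=U_H/J_M(p_R)$ we have $m_1\ge m_1(p_R)=b$ on $(0,p_R]$, so $\Lambda m_1(p_R)\ge b$. This gives the lower bound. A run continues past its first date only after a disconfirmation, so
\[
\Lambda U_1(p_R)-b\le U_H+\delta[1-q(p_R)]\ol W.
\]
Together with $\Lambda J_M\ge J_M$, this gives the upper bound.

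Let $\gamma\le\bar\gamma$ and let $p$ be low. Lemma~\ref{lem:run}(b) gives
\[
\Lambda m_1(p)\ge\Lambda m_1(p_R)+m_1(p)-m_1(p_R)>b.
\]
Starting from $(p,0)$, release before $\tau_p$ and withhold forever afterward. Every test occurs at a reputation not exceeding $p$. If workers learn after those tests, the plan yields $\Lambda m_1(p)-b>0$. Thus $p$ is safe.

For $p\ge p_R$, we have $h(p)\ge U_H-\widehat\gamma\varepsilon\ol J>0$ by \eqref{eq:order}. The equation $W_0=Q_0$ becomes
\begin{equation}\label{eq:loop}
(1-\delta+\delta\varepsilon)W_0(p)=h(p)+\delta\varepsilon\cP_AW_0(p).
\end{equation}
The bounds on $W_0$ follow from $h\le U_H$ and $0\le\cP_AW_0\le\ol W$.
\end{proof}

\subsection{When the adviser withholds}

\begin{lemma}\label{lem:withhold}
Let $\gamma\le\bar\gamma$ and $p\in I$. If $\Lambda m_1(p)<\sigma$, then $A_D<0$ on $[p,p_T)$.
\end{lemma}

\begin{proof}
Put $\varphi=\max\{0,\Lambda m_1(p)\}<\sigma$ and $N=\sup_{s\in[p,p_T)}Q_1(s)$. Fix $s\in[p,p_T)$. By Lemma~\ref{lem:run}(b), $\max\{0,\Lambda m_1(s)\}\le\varphi$.

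In the renewal problem, release at $(s,1)$ and then follow a pure optimal policy. Let $\tau\ge1$ be the first date at which reputation exceeds $s$ or the policy withholds. Then
\[
Q_1(s)=\E_s\sum_{t<\tau}\delta^tm_1(\pi_t)+\E_s[\delta^\tau W_1(\pi_\tau)].
\]
The first term is at most $\varphi$ by Lemma~\ref{lem:run}(a).

The policy never withholds at a low reputation, so $\pi_\tau\ge p_R$. If it withholds at $\pi_\tau$, or if $\pi_\tau\ge p_T$, then $W_1(\pi_\tau)\le W_0(\pi_\tau)\le\ol L$. Otherwise $\pi_\tau\in(s,p_T)$ and $W_1(\pi_\tau)=Q_1(\pi_\tau)\le N$. An initial disconfirmation leads to a low reputation and so implies $\tau\ge2$. Since $q(s)<D$, it follows that $\E_s\delta^\tau\le e$. Taking the supremum over $s$ gives
\[
N\le\varphi+e\max\{N,\ol L\}.
\]
If $N>\ol L$, then $(1-e)N\le\varphi<\sigma\le(1-e)\ol L$, which is impossible. Hence $N\le\varphi+e\ol L<\delta\ul L$. Since $W_0\ge\ul L$ on $I$, the claim follows.
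\end{proof}

\begin{lemma}\label{lem:cross}
For $p\in I$ and $c\in\{\delta,\delta^2\}$, the difference $Q_1(p)-cW_0(p)$ is continuous and strictly decreasing in $\gamma$ on $[0,\bar\gamma]$.
\end{lemma}

\begin{proof}
The payoff of every plan is affine in $\gamma$, with slope in $[-\ol J/(1-\delta),0]$. Hence $W_0$ and $W_1$ are nonincreasing and Lipschitz in $\gamma$, with constant $\ol J/(1-\delta)$. Raise $\gamma$ by $\eta>0$. Then $Q_1(p)$ falls by at least $\eta J_M(p)\ge\eta J_M(p_R)$. By \eqref{eq:loop}, $W_0(p)$ falls by at most
\[
\eta\,\frac{\varepsilon\ol J+\delta\varepsilon\ol J/(1-\delta)}{1-\delta+\delta\varepsilon}<\frac{\eta\varepsilon\ol J}{(1-\delta)^2}.
\]
By \ref{A4}, $cW_0(p)$ therefore falls by strictly less than $Q_1(p)$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:range} and~\ref{lem:safe} give the bound on $\bar\beta$ and part (i).

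The function $\Gamma$ is continuous and strictly decreasing on $[p_R,p_T]$, with $\Gamma(p_R)=b$ and $\Gamma(p_T)\le0<\sigma$. This gives the claims about $I^*$ in (ii) and (iii). Fix $p\in I^*$.

At $\gamma=0$, always releasing yields at least $U_H$ at each date. By \eqref{eq:order},
\[
Q_1(p)\ge\frac{U_H}{1-\delta}>\delta\ol L\ge\delta W_0(p),
\]
so $A_D(p)>0$.

At $\gamma=\bar\gamma$, we claim that $\Lambda m_1(p)<\sigma$. This is clear if $\Lambda m_1(p)<0$. Otherwise, Lemma~\ref{lem:run}(b) and $\Lambda m_1(p_R)=b$ give
\[
\Lambda m_1(p)\le b+m_1(p)-m_1(p_R)
=U_1(p)-U_H-\bar\gamma\,[J_M(p)-J_M(p_R)]\le\Gamma(p)<\sigma,
\]
where we used $\bar\gamma\ge U_H/J_M(p_R)$ and \ref{A3}. The claim is the strict inequality in \eqref{eq:beta1}. By Lemma~\ref{lem:withhold}, it also gives $A_D(p)<0$ at $\bar\gamma$.

By Lemma~\ref{lem:cross}, $A_D(p)$ has a unique zero $\gamma_1\in(0,\bar\gamma)$. It is positive below $\gamma_1$ and negative above. At $\gamma_1$, Lemma~\ref{lem:withhold} forces $\Lambda m_1(p)\ge\sigma$. With $\beta_1(p)=(1-\delta)\gamma_1$, this is the weak inequality in \eqref{eq:beta1}.

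Also at $\gamma_1$, we have $Q_1(p)-\delta^2W_0(p)=\delta(1-\delta)W_0(p)>0$. Let $\gamma_2$ be the unique zero of this difference in $(\gamma_1,\bar\gamma]$ if there is one, and $\bar\gamma$ otherwise. For $\gamma<\bar\gamma$, \eqref{eq:decisive} holds exactly when $\gamma_1<\gamma<\gamma_2$. Setting $\beta_2(p)=(1-\delta)\gamma_2$ completes (ii).

On the interval in (iii), $\Lambda m_1(p_R)<\sigma$. Lemma~\ref{lem:withhold} at $p_R$ then gives $A_D<0$ throughout $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:preserve}]
Withholding now leaves $(p,x)$ unchanged. In a Markov equilibrium, the adviser's value is thus the larger of zero and the value of release, and she releases whenever the latter is positive. The plans used in Lemma~\ref{lem:range} withhold only permanently, so every low reputation remains safe. The argument of Lemma~\ref{lem:safe}(b) then shows that release has positive value at all low reputations, and Lemma~\ref{lem:learn} gives learning after $\M$ below $p_T$. Release at $(p,1)$ is consequently worth at least $\Lambda m_1(p)$, which is positive when $\beta<\beta_3(p)$.

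For existence, solve $\widetilde W_k=\max\{0,\widetilde Q_k\}$, where $\widetilde Q_k$ is defined from $\widetilde W$ as $Q_k$ is from $W$. As before, $\widetilde Q_0>0$ everywhere and $\widetilde Q_1\ge\widetilde Q_0$ outside $I$. Let the adviser release when $(1-x)\widetilde Q_0+x\widetilde Q_1\ge0$. This expression is affine in $x$ and positive at $x=0$, so the construction in Lemma~\ref{lem:safe}(c) applies with its zero in place of $\widehat x$.
\end{proof}

\section{The patient adviser}\label{app:patient}

\begin{proof}[Proof of Theorem~\ref{thm:patient}]
Let $\Psi$ be a supporting line of $r$ at $p$, minus $r$. Then $\Psi$ is continuous, convex, and positive except at $p$, where it vanishes. Since beliefs are a martingale,
\begin{equation}\label{eq:psi}
\cP_M\Psi-\Psi=J_M.
\end{equation}
In particular, $J_M(p)\ge q(p)\Psi(p^+(p))$. The maximum of $\Psi$ on $[0,p^+(p)]$ is $\ol\Psi=\max\{\Psi(0),\Psi(p^+(p))\}$, so $q(p)\ol\Psi\le\max\{\Psi(0),J_M(p)\}$. Write $G_0=D-q_B=\ol U-U_H$. By hypothesis we can choose $\beta^\circ$, independently of $\delta$ and $\varepsilon$, with
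\begin{equation}\label{eq:bcirc}
\frac{G_0}{\max\{\Psi(0),J_M(p)\}}<\beta^\circ<\frac{U_H}{\ol\Psi}.
\end{equation}
Define $L^\circ$ as $\ul L$ in \eqref{eq:L}, with $\beta^\circ/(1-\delta)$ in place of $\widehat\gamma$. For fixed $\delta$ we have $L^\circ\le U_H/(1-\delta)\le\ol L$, and both bounds converge to $U_H/(1-\delta)$ as $\varepsilon\to0$. For small $\varepsilon$ and all $\beta\le\beta^\circ$, we have $h>0$, and \eqref{eq:loop} gives $L^\circ\le W_0\le\ol L$ on $[p_R,1)$.

\emph{Step 1: low reputations are safe for all $\beta\le\beta^\circ$.} From a low reputation, release until the first date $\tau$ with $\pi_\tau\ge p_R$. Withhold at $\tau$, then release until the first assessment arrives, and then withhold forever. Whatever the workers learn, surplus is at least $U_H$ at each date before $\tau$, and the intensive phase is worth at least $L^\circ$. Reputation stays below $p^+(p)$ through date $\tau$. By \eqref{eq:psi} and optional stopping, $\E\sum_{t<\tau}J_M(\pi_t)\le\ol\Psi$. The plan is therefore worth at least
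\[
\E[(1-\delta^\tau)L^\circ+\delta^{\tau+1}L^\circ]-\gamma\ol\Psi\ \ge\ \delta L^\circ-\frac{\beta^\circ\ol\Psi}{1-\delta}.
\]
This is positive when $\delta U_H>\beta^\circ\ol\Psi$ and $\varepsilon$ is small. Lemma~\ref{lem:safe} then applies.

\emph{Step 2: $A_D(p)<0$ at $\beta^\circ$.} In the renewal problem, release at $(p,1)$ and continue optimally. Let $\tau\ge1$ be the first date without a test. By Step~1, $\pi_\tau\ge p_R$, so the continuation value at $\tau$ is at most $\ol L$. Put
\[
T=1-\E_p\delta^\tau\le1,\qquad C=\E_p\sum_{t<\tau}\delta^tJ_M(\pi_t)\ge J_M(p).
\]
Then $(1-\delta)Q_1(p)\le(U_H+G_0)T-\beta^\circ C+(1-T)(1-\delta)\ol L$, and so
\begin{equation}\label{eq:patient}
(1-\delta)A_D(p)\le(1-\delta)(\ol L-\delta L^\circ)+G_0T-\beta^\circ C.
\end{equation}
The first term on the right tends to $(1-\delta)U_H$ as $\varepsilon\to0$. It suffices to bound $G_0T-\beta^\circ C$ above by a negative constant for all $\delta$ near one. If $\beta^\circ J_M(p)>G_0$, this is immediate.

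Otherwise \eqref{eq:bcirc} gives $\beta^\circ\Psi(0)>G_0$. Choose $s\in(0,p)$ with $\beta^\circ\Psi(s)>G_0$. By \eqref{eq:psi}, the expected number of dates with $\pi_t\in[s,p_T]$ is at most $N=\max_{[0,1]}\Psi/\min_{[s,p_T]}J_M$. The sequence $\psi_t=\E_p\Psi(\pi_{t\wedge\tau})$ is nondecreasing and starts at zero. Since $\Psi\ge\Psi(s)$ on $[0,s]$,
\[
C=\sum_{t\ge0}\delta^t(\psi_{t+1}-\psi_t)=(1-\delta)\sum_{t\ge0}\delta^t\psi_{t+1}
\ge(1-\delta)\sum_{t\ge0}\delta^t\psi_t\ge\Psi(s)[T-(1-\delta)N].
\]
Consequently,
\[
G_0T-\beta^\circ C\le(1-\delta)NG_0-\Bigl(\beta^\circ-\frac{G_0}{\Psi(s)}\Bigr)J_M(p).
\]
Neither $s$ nor $N$ depends on $\delta$ or $\varepsilon$. The right side of \eqref{eq:patient} is therefore negative for $\delta$ near one and $\varepsilon$ small.

\emph{Step 3: the interruption is decisive on an interval.} At $\beta=0$ we have $A_D(p)\ge U_H/(1-\delta)-\delta\ol L$, which is positive for small $\varepsilon$. The values are continuous in $\beta$, so $A_D(p)$ has a largest zero in $(0,\beta^\circ)$. At that zero, $Q_1(p)-\delta^2W_0(p)=\delta(1-\delta)W_0(p)>0$. Hence \eqref{eq:decisive} holds on an open interval to its right.
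\end{proof}

\section{History-dependent equilibria}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\ol X(p)$ and $\ul X(p)$ be the supremum and infimum of the adviser's value over all equilibria and all start-of-date histories with reputation $p$. Define $\ol Y(p)$ and $\ul Y(p)$ in the same way, using only histories with $x=0$. All four functions take values in $[0,\ol W]$. Put
\[
\ol R=m_0+\delta\cP_M\ol X\ \text{ on }(0,p_T),\qquad \ol H=h+\delta\cP_H\ol Y\ \text{ on }[p_R,1),
\]
and define $\ul R,\ul H$ from $\ul X,\ul Y$. A regular equilibrium exists, so $\ol R\ge Q_0>0$ at low reputations. Also $\ol H\ge h>0$.

Withholding is worth between $\delta\ul Y$ and $\delta\ol Y$. Release is worth between $\ul R+kb$ and $\ol R+kb$ conditional on a worker of type $k$ choosing $\M$, and between $\ul H$ and $\ol H$ conditional on $\Hact$. Sequential rationality therefore gives
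\begin{align*}
&\ul Y\ge\ul X\ge\ul R,\qquad \ol Y\le\ol R,\qquad \ol X\le\ol R+b &&\text{on }(0,p_R),\\
&\ul H\le\ul Y\le\ol Y\le\ol H,\qquad \ul X\ge\delta\ul H &&\text{on }[p_R,1),\\
&\ul X\ge\min\{\ul H,\ul R+b\},\qquad \ol X\le\max\{\ol H,\ol R+b\} &&\text{on }I,\\
&\ol X\le\ol H &&\text{on }[p_T,1).
\end{align*}
The second line implies $\ul H\ge h+\delta(1-\varepsilon)\ul H$, so $\ul H\ge\ul L$. Define
\[
Z=\ul X-\delta\ol X+\delta b,\qquad z=\max\{0,-\inf Z\},\qquad
\Delta=\ul R-\delta\ol R=n+\delta\cP_MZ.
\]
We show that $Z\ge-\delta z$ everywhere.

\emph{Low reputations.} Here $Z\ge\Delta$. Iterate $\Delta=n+\delta\cP_MZ$ up to $\tau_p$. Since $n$ is decreasing and $\Lambda n(p_R)>0$, Lemma~\ref{lem:run}(b) gives
\begin{equation}\label{eq:Delta}
Z(p)\ge\Delta(p)\ge\Lambda n(p)-\delta z\ge\Lambda n(p_R)-\delta z>-\delta z.
\end{equation}
It follows that, at low reputations,
\[
\ol Y-\ul Y\le\ol R-\ul R=(1-\delta)\ol R-\Delta\le\ol U+z.
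\]

\emph{Other reputations.} Let $\xi=\sup_{p\ge p_R}[\ol H(p)-\ul H(p)]$. The last bound gives
\[
\xi\le\delta(1-\varepsilon)\xi+\delta\varepsilon\max\{\xi,\ol U+z\}.
\]
If $\xi>\ol U+z$, this would imply $\xi\le\delta\xi$, which is impossible. Hence, by the second inequality in \eqref{eq:U},
\[
\xi\le\frac{\delta\varepsilon(\ol U+z)}{1-\delta+\delta\varepsilon}\le b+z.
\]
Fix $p\ge p_R$. If $\ol X(p)\le\ol H(p)$, then $Z(p)\ge\delta(b-\xi)\ge-\delta z$.

Otherwise $p\in I$ and
\[
\ul L\le\ol H(p)<\ol X(p)\le\ol R(p)+b\le m_1(p)+\delta\ol W.
\]
The first inequality in \eqref{eq:U} then gives $m_1(p)>0$. If $\ul X(p)\ge\ul H(p)$, it also gives $Z(p)\ge\ul L-\delta\ol W\ge0$. If not, $\ul X(p)\ge\ul R(p)+b$, and
\[
Z(p)\ge\Delta(p)+b\ge n(p)+b-\delta z=(1-\delta)[m_1(p)+\delta b]-\delta z\ge-\delta z.
\]

We have shown that $z\le\delta z$, so $z=0$. By \eqref{eq:Delta}, $\ul R>\delta\ol R\ge\delta\ol Y$ at every low reputation. Release is thus strictly optimal at all such histories in all equilibria. Lemma~\ref{lem:safe}(a) shows that every equilibrium is regular.

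For the last assertion, $b\le(1-\delta)^2\sigma$ implies $I^*=I$. At $\beta=\beta_1(p)$, \eqref{eq:beta1} and Lemma~\ref{lem:run}(b) give $\Lambda m_1(p_R)\ge\Lambda m_1(p)\ge\sigma$. Since $n=(1-\delta)m_1-(1-\delta+\delta^2)b$,
\[
\Lambda n(p_R)>(1-\delta)\sigma-\frac b{1-\delta}\ge0.
\]
The left side is continuous and decreasing in $\beta$, which completes the proof.
\end{proof}

\end{document}
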